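# Four Hidden Particles, but Not Five: The Decidability Threshold for Discovering Conservation Laws With Undetected Products

Claude

*Autonomous unpublished manuscript*

## Abstract

A discovery program for reaction data must find conserved quantities and hidden particles together, and it should posit few hidden particles. We determine how far this task can be automated for *emission models*. In these models hidden particles occur only as products, and all of them carry a positive amount of some conserved quantity, such as mass. The input is a finite list of observed reactions and a finite list of forbidden ones. We prove that the existence of an emission model that fits the input with $h$ hidden particles is **decidable for $h\le 4$ and undecidable for every $h\ge 5$**. The algorithm combines the Smith Normal Form, the geometry of numbers, and a decision procedure for Sturmian words. The undecidability proof encodes Diophantine equations in pentagons without lattice points. As an application, we can decide whether a numerical semigroup is a quotient of a semigroup with three generators, or with four. To our knowledge, an algorithm was previously known only for at most two generators.

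## 1 Introduction: How Many Hidden Particles?

In the matrix search approach to scientific discovery, reactions and conservation laws are integer matrices, and hidden entities are additional columns [Valdés-Pérez *et al.*, 1993]. [Schulte, 2009] used the Smith Normal Form to find laws and hidden particles simultaneously. His method does not minimize the number of hidden particles or the size of their quantum numbers, and he proposed both as further selection criteria.

The natural way to pursue parsimony is to try $h=1,2,3,\ldots$ hidden particles in turn. A program can move from $h$ to $h+1$ only when it knows that none of the infinitely many models with $h$ particles fits. This paper asks when it can know this.

**Task Description and Approach.** Our task differs from Schulte's in two respects. First, the reactions to be excluded are given as a finite list, as in the earlier work on conservation laws by [Kocabas, 1991] and [Valdés-Pérez, 1994]. Second, hidden particles can only be emitted, and they cannot be produced from nothing. This describes an experiment with known reagents and escaping products, such as a chemical reaction with unrecorded by-products. Schulte's definition admits hidden multiplicities of either sign, so his allowed reactions form a group. Ours need only form a monoid.

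We translate a model with $h$ hidden particles into a family of polytopes with $h$ sides. A reaction is allowed when its polytope contains a lattice point. We show that questions about four sides reduce to a decidable additive theory, while five sides can express both multiplication and divisibility.

**Related Work.** With one detected particle, our models are quotients of numerical semigroups. Quotients of semigroups with two generators are the proportionally modular semigroups of [Rosales *et al.*, 2003], which can be recognized. The case of three generators is raised in [Delgado *et al.*, 2013]. [Bogart *et al.*, 2022, Problem 1.2] ask for a recognition algorithm, and the cases of three or more generators are recorded as open in [Bogart *et al.*, 2023, Question 1.9] and [Ojeda and Rosales, 2024].

Several ingredients of our proofs have precedents. [Bogart *et al.*, 2023] pass from cones to quotients by perturbation, and Proposition 7 below is a multidimensional relative of their argument. We identify the sides of an unknown model with a hiding set, a device of [Kaibel and Weltge, 2015]. [Averkov and Schymura, 2020] apply lattice width and quantifier elimination to the related problem of describing integer points by few inequalities. Our multiplication gadget is an approximate von Staudt construction, and packing unknowns into digits is a standard Diophantine technique [Matiyasevich, 1993].

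**Contributions.**

1. An algorithm that decides whether an emission model with $h\le4$ hidden particles fits given observed and forbidden reactions.
2. A proof that the same problem is undecidable for each $h\ge5$.
3. Algorithms that recognize quotients of numerical semigroups with three generators and with four.

**Paper Organization.** Section 2 collects background, and Section 3 states the main theorem. Sections 4 and 5 prove its two halves, and Section 6 gives consequences. Two supporting proofs are in the appendix.

## 2 Background and Notation

We write $\mathbb N=\{0,1,2,\ldots\}$. Inequalities between vectors are entrywise. A nonzero lattice vector is **primitive** if it is not a multiple $kz$ of a lattice vector $z$ with $k\ge2$. A linear form is **primitive** if it maps the lattice onto $\mathbb Z$.

Linear forms $L=(L_1,\ldots,L_h)$ on $\mathbb R^d$ **positively span** if $L(z)\ge0$ implies $z=0$. In that case all sets $\{z:L(z)+b\ge0\}$ are bounded.

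**Lemma 1 (Stability)** *Suppose that $L$ positively spans and no $z\in\mathbb Z^d$ satisfies $L(z)+b\ge0$. Then the same holds for all pairs sufficiently near $(L,b)$.*

*Proof.* There is $c>0$ such that $\min_j L'_j(z)\le-c\|z\|$ for all $L'$ near $L$. So only finitely many lattice points matter, and each of them strictly violates an inequality. ∎

We use three published theorems.

**Theorem 2 [Hurkens, 1990]** *If a convex body in the plane contains no point of a rank two lattice, then some primitive form varies by at most $1+2/\sqrt3$ on the body.*

**Theorem 3 [Hieronymi *et al.*, 2022]** *It is decidable whether a given first-order sentence holds in $(\mathbb R,+,<,\mathbb Z,\alpha\mathbb Z)$ for every irrational $\alpha\in(0,1)$.*

By negation, "every" may be replaced by "some". The theorem includes the classical decidability of $(\mathbb R,+,<,\mathbb Z)$.

**Theorem 4 (Davis, Putnam, Robinson, Matiyasevich; see [Matiyasevich, 1993])** *For every recursively enumerable set of positive integers there is a finite system of integer equations of degree at most two, in unknowns $t_1,\ldots,t_r$, such that $a$ belongs to the set if and only if the system has a positive integer solution with $t_1=a$.*

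## 3 Learning Emission Models

A reaction among $n$ detected particles is a vector $r\in\mathbb Z^n$ that counts reagents minus products. The data are finite sets $R,F\subset\mathbb Z^n$ of observed and forbidden reactions.

**Definition 5** *An **emission model** with $h$ hidden particles is a pair of integer matrices $Q_{q\times n}$, $C_{q\times h}$ such that $Ck\ne0$ for every nonzero $k\in\mathbb N^h$. It **allows** $r$ if $Qr=Ck$ for some $k\in\mathbb N^h$. It **fits** $(R,F)$ if it allows every reaction in $R$ and none in $F$.*

The columns of $Q$ and $C$ are the quantum numbers of the detected and hidden particles, and $k$ counts the emitted particles. By Gordan's theorem, the condition on $C$ says that some combination of the quantities is positive on every hidden particle. The number $q$ of laws is unrestricted.

A model with $h$ hidden particles yields one with $h+1$: add a particle that is the only carrier of a new quantity.

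*Example.* Let $n=1$, $R=\{5,6,7\}$ and $F=\{1,2,3,4,8,9\}$. Give the detected particle mass 2, and posit two hidden particles of masses 5 and 7. The observed reactions lose mass $10=5+5$, $12=5+7$ and $14=7+7$. No forbidden reaction can be balanced, so two hidden particles suffice.

Let $\mathrm{HIDDEN}(h)$ be the problem of deciding, given $n$, $R$ and $F$, whether some emission model with $h$ hidden particles fits $(R,F)$.

**Theorem 6 (Main Theorem)**

1. *$\mathrm{HIDDEN}(h)$ is decidable for $1\le h\le4$.*
2. *For every $h\ge5$, $\mathrm{HIDDEN}(h)$ is undecidable. This holds even for one fixed $n$ and $R$, depending only on $h$.*

Both parts use a geometric version of the models. A **lattice model** of rank $d$ on a lattice $\Gamma$ consists of positively spanning forms $L_1,\ldots,L_h$ on $\mathbb R^d$ and a homomorphism $b:\Gamma\to\mathbb R^h$. We call the indices $j$ **sides** and the numbers $b_j(r)$ **offsets**. A **witness** for $r$ is a point $z\in\mathbb Z^d$ with
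$$L(z)+b(r)\ge0 .$$
The lattice model fits $(R,F)$ if every member of $R$ has a witness and no member of $F$ has one.

Two operations preserve the fit. We may **rescale** a side by a positive constant. We may also **shift** a basis vector $\gamma$ of $\Gamma$, by adding $L(z)$ to $b(\gamma)$ for some $z\in\mathbb Z^d$.

Call $R$ **normalized** if it spans $\mathbb R^n$ and some linear form is positive on all of $R$.

**Proposition 7** *Let $R$ be normalized and $h\ge1$. An emission model with $h$ hidden particles fits $(R,F)$ if and only if there are $d<h$ and a lattice $\Gamma$ with $R\subset\Gamma\subset\mathbb Z^n$ such that*

1. *the finite group $\mathbb Z^n/\Gamma$ can be generated by $h-d$ elements, and*
2. *some lattice model of rank $d$ on $\Gamma$, with $h$ sides, fits $(R,F\cap\Gamma)$.*

*Whenever condition 2 holds, the fitting pairs $(L,b)$ include a nonempty open set.*

The proof is in the appendix.

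## 4 Deciding Whether Four Hidden Particles Suffice

We first normalize the data. Forbidden reactions outside the span of $R$ can be excluded by laws that involve no hidden particles, so we restrict to the integer points of that span. If a positive combination of observed reactions is zero, the condition on $C$ forces $Qr=0$ for each of them. We therefore divide out the subspace spanned by all such reactions and discard them from $R$. The remaining set is normalized.

> **Algorithm 1: Deciding $\mathrm{HIDDEN}(h)$ for $h\le4$**
>
> 1. Normalize the data.
> 2. List the finitely many pairs $(d,\Gamma)$ that satisfy condition 1 of Proposition 7, testing the condition by Smith Normal Form.
> 3. Test condition 2 for each pair by the methods below.
> 4. Accept if some pair passes.

For $d\le1$, rescaling makes each $L_j$ equal to $0$ or $\pm z$. Condition 2 is then a sentence about $(\mathbb R,+,<,\mathbb Z)$. It remains to treat rank two with three or four sides, and rank three with four sides. From now on in this section, $R,F\subset\Gamma$.

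### 4.1 Rank Two

Fix a basis of $\Gamma$. Let $K_0\ge1$ be an integer bound on the sum of the absolute coordinates of each vector in $R\cup F$, and put $K=4K_0+3$.

**Definition 8** *A **certificate** consists of a rank two lattice $\Lambda$, linear forms $L_j$ on its plane, a homomorphism $b:\Gamma\to\mathbb R^h$, numbers $T_1,T_2>0$, and vectors $g_1,g_2,w$ in the **window***
$$W=\{z\in\Lambda:\ |L_1(z)|\le T_1,\ |L_2(z)|\le T_2\},$$
*subject to the following conditions.*

- *(C1) $L_1(g_1)>0\ge L_2(g_1)$, $\ L_2(g_2)>0\ge L_1(g_2)$, and $L_1(w),L_2(w)>0$. Every $L_j$ with $j\ge3$ is negative on $g_1$, $g_2$ and $w$.*
- *(C2) $|b_i(f)|+L_i(g_i)\le T_i$ for $i=1,2$ and $f\in F$.*
- *(C3) Every member of $R$ has a witness in $W$, and no member of $F$ has a witness in $W$.*

**Lemma 9** *The pair $(L,b)$ in a certificate is a lattice model that fits $(R,F)$.*

*Proof.* By (C1), $L_1$ and $L_2$ are independent, and the quadrant $L_1,L_2\ge0$ lies in the cone generated by $g_1,w,g_2$. The form $L_3$ is negative on that cone away from the origin. Hence $L$ positively spans.

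If a vector $r$ has witnesses, choose a witness $z$ that maximizes $L_3$. Then
$$0\le L_i(z)+b_i(r)<L_i(g_i)\qquad(i=1,2),\tag{1}$$
since otherwise $z-g_i$ would be a witness with larger $L_3$. For $r\in F$, (1) and (C2) would put $z$ in $W$, contrary to (C3). ∎

We search only for certificates of two special types. In both, lattice points have integer coordinates $(X,Y)$, and the $\theta_j$ are real parameters.

**Type I.** Here $\Lambda=\mathbb Z^2$, each $L_j=\pm(Y+\theta_jX)$, and $T_1+T_2\le103K|\theta_1-\theta_2|$.

**Type II.** Here $\Lambda=\{(X,Y):X\equiv pY \bmod q\}$ for some coprime $0\le p<q$. The numbers $T_1,T_2$ are integers, both at least $16K$, and
$$L_j=\pm(X+Y/\theta_j),\quad 8K|\theta_j|\ge T_2\qquad(j=1,3),$$
$$L_j=\pm(Y+X/\theta_j),\quad 8K|\theta_j|\ge T_1\qquad(j=2,4).$$

When $h=3$, side 4 is omitted throughout. Call a rank two model **generic** if no $L_j$ vanishes on a nonzero lattice vector and no two of the $L_j$ are proportional.

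**Lemma 10** *Every generic fitting model of rank two, with three or four sides, yields a certificate of Type I or II after relabelling, rescaling and shifting.*

*Proof.* **Coordinates.** With four sides, the nonnegative linear relations among the $L_j$ form a two-dimensional cone. Its two extreme relations each omit exactly one form, and they omit different forms. So two of the forms are negative combinations of the other two. After relabelling and rescaling,
$$L_1=x,\quad L_2=y,\quad L_3=-x-ey,\quad L_4=-ex-y,\qquad 0<e\le1.\tag{2}$$
With three sides we obtain (2) with $e=1$.

**The window.** Say that $a\times a'$ *covers* if every translate of the rectangle $[0,a]\times[0,a']$ contains a lattice point. Let $\rho_x$ be least such that $\rho_x\times e\rho_x$ covers, and let $\rho_y$ be least such that $e\rho_y\times\rho_y$ covers. Since $(\rho_y/e)\times\rho_y$ covers, $e\rho_x\le\rho_y$. Similarly $e\rho_y\le\rho_x$. In particular $\rho_x\times\rho_y$ covers.

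Choose lattice points
$$g_1\in[2\rho_x,3\rho_x]\times[-e\rho_x,0],\qquad g_2\in[-e\rho_y,0]\times[2\rho_y,3\rho_y],$$
$$w\in[\rho_x,2\rho_x]\times[\rho_y,2\rho_y].$$
They satisfy (C1). Shift each basis vector $\gamma$ of $\Gamma$, if necessary, so that
$$|b_1(\gamma)|\le4\rho_x,\qquad |b_2(\gamma)|\le4\rho_y.\tag{3}$$
By (1), any $T_1\ge K\rho_x$ and $T_2\ge K\rho_y$ now give a certificate.

**The type.** Shrink the rectangle $e\rho_y\times\rho_y$ by the factor $3/4$. Some translate of the result has no lattice point. Theorem 2 gives a primitive form $X=ux+vy$ with
$$|u|e\rho_y+|v|\rho_y\le3.\tag{4}$$
The other rectangle gives a primitive form $Y$ in the same way. In the coordinates $\hat x=x/\rho_x$ and $\hat y=y/\rho_y$,
$$X=U\hat x+V\hat y,\qquad Y=V'\hat x+U'\hat y,\qquad |V|,|V'|\le3 .$$

Suppose that $|U|<100$. Then $|X|\le103K$ on the real box $|\hat x|,|\hat y|\le K$, which we use as the window. Replace $Y$ by a form that completes $X$ to a basis of the dual lattice. By genericity we can rescale every side to $\pm(Y+\theta_jX)$. In the new units, the maximum of $|X|$ on the box is $(T_1+T_2)/|\theta_1-\theta_2|$. So the certificate has Type I. The case $|U'|<100$ is symmetric.

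Now suppose that $|U|,|U'|\ge100$. Then $\Delta=UU'-VV'\ne0$. The forms $(X,Y)$ embed the lattice in $\mathbb Z^2$ with finite index, and both projections are onto. Such a subgroup has the form required for Type II.

By (4), each of $L_1,L_3$ is proportional to $X+\delta\hat y$ for some $|\delta|\le3$, and $\delta\ne0$ by genericity. Since $\hat y=(UY-V'X)/\Delta$, this form is proportional to $X+Y/\theta$, where
$$|\theta|=\frac{|\Delta-\delta V'|}{|\delta U|}\ge\frac{|UU'|-18}{3|U|}\ge\frac{|U'|}4 .$$
For side 1, the rescaled form is $\pm(\Delta/UU')\,U\hat x$. So we may take $T_1$ to be an integer between $1.1K|U|$ and $2K|U|$. The symmetric statements hold for sides 2 and 4 and for $T_2$. Together they give all the inequalities of Type II. ∎

To search Type II certificates, let $\mathcal M_{p,q}$ consist of two *disjoint* copies of $(\mathbb R,+,<,\mathbb Z)$. The only link between the copies is the relation $X\equiv pY \bmod q$, for integers $X$ in the first copy and $Y$ in the second.

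**Lemma 11** *It is decidable whether a first-order sentence holds in $\mathcal M_{p,q}$ for some coprime $0\le p<q$.*

The appendix derives this from Theorem 3.

**Lemma 12** *It is decidable whether a certificate of Type I or II exists. This remains true if we ask for finitely many further vectors in $W$, subject to integer linear inequalities that each involve only one side.*

*Proof.* The conditions quantify over points of $W$ and over real offsets. Each atomic condition in (C1)–(C3) is an integer linear inequality among numbers belonging to a single side. We show how to express such inequalities. There are finitely many choices for the signs of the $L_j$, and we try them all.

In Type I, $|X|\le103K$ on $W$. A finite case distinction on $X$ makes each product $\theta_jX$ linear. The result is a sentence about $(\mathbb R,+,<,\mathbb Z)$.

In Type II, let $(X,Y)\in W$ and $t=\max(|X|/T_1,|Y|/T_2)$. If the first term attains the maximum, then
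$$tT_1\le T_1+8Kt\le T_1+tT_1/2 .$$
The other case is symmetric, so $t\le2$. We may therefore restrict all lattice quantifiers to $|X|\le2T_1$, $|Y|\le2T_2$.

Place $T_1,\theta_2,\theta_4$ in the first copy of $\mathcal M_{p,q}$, and $T_2,\theta_1,\theta_3$ in the second. The inequalities defining Type II are then expressible.

On side $j\in\{1,3\}$, represent a real offset as $k+\gamma/\theta_j$. Here $k$ is an integer in the first copy, and $\gamma$ is a real in the second copy with $|\gamma|\le|\theta_j|$. The values $L_j(X,Y)$ have the same form, with $|\gamma|\le16K|\theta_j|$. So any given integer combination of these numbers has the form $k+\gamma/\theta_j$ with $|\gamma|\le c|\theta_j|$, for a computable $c$.

If $|k|>c$, the combination has the sign of $k$. For each of the finitely many other values of $k$, its sign is determined by the signs of $\theta_j$ and $k\theta_j+\gamma$, which are linear expressions in the second copy. Sides 2 and 4 are symmetric. We obtain a sentence to which Lemma 11 applies. ∎

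If any fitting model of rank two exists, Proposition 7 provides a generic one. Lemmas 9, 10 and 12 therefore settle rank two.

### 4.2 Rank Three

Now $h=4$ and the polytopes are tetrahedra. We reduce them to a bounded number of plane sections.

With $K_0$ as before, put $K_1=8(K_0+17)$. Extend $\Gamma$ by three new basis vectors $\tau,t,m$. For each choice of integers $k_r$ with $|k_r|\le K_1$, one for each $r\in R$, define
$$R'=\{r+k_r\tau:r\in R\}\cup\{t\}\cup\{t-f:f\in F\},$$
$$F'=\{f+k\tau:f\in F,\ |k|\le K_1\}\cup\{t+m\pm K_1\tau\}.$$
We seek a certificate for $(R',F')$, with the constant $K$ computed from these new data, that also satisfies:

- (C4) There are $w_1,w_2\in W$ with $L_1(w_1),L_2(w_1),L_2(w_2)>0\ge L_1(w_2)$, and $b_j(m)\ge|L_j(w_1)|+|L_j(w_2)|$ for all $j$.

**Lemma 13** *A lattice model of rank three with four sides fits $(R,F)$ if and only if, for some choice of the $k_r$, the data $(R',F')$ have a certificate of Type I or II that satisfies (C4).*

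*Proof.* ($\Leftarrow$) Extend the forms to $\Lambda\oplus\mathbb Z$ by $L(z,k)=L(z)+k\,b(\tau)$. Every $r\in R$ has a witness.

Consider the real polyhedron $L(z,k)+b(t)\ge0$. It has a point with $k=0$, because $t\in R'$. It has no point with $k=\pm K_1$. Indeed, $w_1,w_2$ are independent, and rounding the coordinates of such a point in this basis would give a witness for $t+m\pm K_1\tau$, contrary to Lemma 9.

By convexity the polyhedron lies in $|k|<K_1$. Its sections are bounded, so the extended forms positively span. A witness $(z,k)$ for $f\in F$, added to a witness for $t-f$, is a point of this polyhedron. Thus $|k|<K_1$, which contradicts $f+k\tau\in F'$.

($\Rightarrow$) By Proposition 7 we may assume that the coefficients of the $L_j$ are algebraically independent. Their restriction to any lattice plane is then generic. Rescale so that $\sum_jL_j=0$, and give $\mathbb R^3$ the Euclidean norm $\|L(z)\|$. A common rescaling makes the third successive minimum of the lattice equal to 1.

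**Choosing the sections.** Let $\Lambda$ consist of the lattice points in the plane of the first two successive minima. A lattice of rank $d$ with $d$ independent vectors of norm at most 1 has covering radius at most $\sqrt d/2$. So every point of space is within 1 of a lattice point, and every point of the plane is within $1/\sqrt2$ of $\Lambda$.

Lattice points outside the plane have norm at least 1. By Pythagoras, consecutive lattice planes parallel to $\Lambda$ are at least $1/\sqrt2$ apart. Hence a primitive form $c$ that vanishes on $\Lambda$ satisfies $|c(z)|\le2\|z\|$.

**Bounding the relevant sections.** Put $s(r)=\sum_jb_j(r)$. Define the *center* of $r$ as the real point at which all four values $L_j+b_j(r)$ equal $s(r)/4$. The center is linear in $r$. After shifting, the centers of the basis vectors have norm at most 1, so those of the data have norm at most $K_0$.

If $s(r)\ge4$, a lattice point nearest to the center is a witness. If $s(r)<4$, every witness is within distance 4 of the center. So each $r\in R$ has a witness whose $c$-value $k_r$ satisfies $|k_r|\le2(K_0+4)\le K_1$. Each $f\in F$ has $s(f)<4$, and hence $b_j(f)\le K_0+1$.

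Restrict the forms to the plane of $\Lambda$. Put $b(\tau)=L(z_0)$ for a lattice point with $c(z_0)=1$, and put $b_j(t)=K_0+1$. Then every member of $R'$ has a witness in $\Lambda$, and no $f+k\tau$ has one.

**Choosing $m$.** Label the sides and choose coordinates as in (2), but keep the present scaling of the $L_j$. Then $L_1=ax$ and $L_2=a'y$ with $a,a'>0$. The identity $L_1+L_2=-L_3-L_4$ gives
$$e\le a/a'\le1/e,\qquad |L_3|,|L_4|\le|L_1|+|L_2| .$$
Let $\lambda$ be the least side length of a covering square in the coordinates $(L_1,L_2)$. The bound on the covering radius gives $\lambda\le2$. The bounds on $a/a'$ give $\lambda/a\le\rho_x$ and $\lambda/a'\le\rho_y$.

In these coordinates, choose lattice points $w_1\in[\lambda,2\lambda]^2$ and $w_2\in[-\lambda,0]\times[\lambda,2\lambda]$. Put $b_j(m)=|L_j(w_1)|+|L_j(w_2)|\le16$.

A point of space with $L+b(t+m)\ge0$ has all $L_j\ge-(K_0+17)$. Since $\sum_jL_j=0$, its norm is less than $4(K_0+17)$, so $|c|<K_1$. Thus $t+m\pm K_1\tau$ have no witnesses, and the plane model fits $(R',F')$.

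Finally apply the construction of Lemma 10. The vector $m$ already satisfies (3), so it is not shifted. The points $w_1,w_2$ lie in the window. Hence (C4) holds. ∎

Lemma 12 decides the condition in Lemma 13. This proves part 1 of Theorem 6.

## 5 Five Hidden Particles Encode Diophantine Equations

Fix $h\ge5$. We first show that reaction data can impose a flexible family of constraints on a model. We then use those constraints to do arithmetic.

### 5.1 Polygon Systems

**Definition 14** *A **polygon system** has vector unknowns $z_1,\ldots,z_s$ and $h$ sides. Side $j$ has variables $L_j(z_1),\ldots,L_j(z_s)$ and finitely many further variables. There are finitely many constraints, of two kinds.*

- *A **local constraint** is an inequality $\ell<0$, where $\ell$ is an integer linear form in the variables of one side.*
- *A **polygon constraint** is a tuple $(\ell_1,\ldots,\ell_h)$ of such forms, one for each side. It says that no $z$ in the group $\Lambda$ generated by the $z_i$ satisfies $L_j(z)+\ell_j\ge0$ for all $j$.*

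*In an **integer solution**, all variables are integers, each $z_i$ is identified with its vector of values in $\mathbb Z^h$, and the $L_j$ are the coordinates.*

*In a **planar solution**, the $z_i$ generate $\mathbb Z^2$, the further variables are real, and the $L_j$ are linear forms on $\mathbb R^2$, any $h-1$ of which positively span.*

**Proposition 15** *From a polygon system one can compute data $(R,F)$ such that:*

1. *If an emission model with $h$ hidden particles fits $(R,F)$, the system has an integer solution.*
2. *If the system has a planar solution, an emission model with $h$ hidden particles fits $(R,F)$.*

*The set $R$ depends only on the list of variables.*

*Proof.* Form a free abelian group with basis vectors $\sigma_1,\ldots,\sigma_h$ and two further basis vectors $e_a^+,e_a^-$ for each variable $a$. Put $\hat a=e_a^+-e_a^-$, and extend this notation linearly to forms. Define
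$$\nu_i=\sum_j\widehat{L_j(z_i)},\qquad U_j=\sum_{a\text{ on side }j}(e_a^++e_a^-),\qquad \sigma=\sum_j\sigma_j .$$
The $\nu_i$ have disjoint supports and nonzero entries $\pm1$, so they generate a direct summand $N$. The reaction space is the quotient by $N$, and $R$ is the image of the basis. The set $R$ generates the reaction space. It is normalized because the sum of the coordinates vanishes on $N$.

Let $c\ge1$ be an integer bound on the absolute values of all coefficients in the constraints. Put $M=2hc$ and $f_j=-\sigma_j+M\sum_{i\ne j}\sigma_i$. The set $F$ is the image of the following list:

- $f_j$ and $f_j+MU_i$, for all $i\ne j$;
- $\hat\ell+\sigma$, for each local constraint;
- $\sum_j\hat\ell_j+\sigma$, for each polygon constraint.

**Part 1.** For each basis vector, choose hidden multiplicities in $\mathbb N^h$ that balance its image. Extend this choice to a homomorphism $\varphi$ into $\mathbb Z^h$. If $\varphi(\lambda)\ge0$, the model allows the image of $\lambda$. Hence
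$$\text{for each listed }\lambda\text{ and each }\nu\in N,\text{ some }\varphi_j(\lambda+\nu)<0.\tag{5}$$

For $i\ne j$ the vector $f_i+f_j$ is nonnegative. So each coordinate of $\varphi$ is negative on at most one of the $f_j$. By (5) we may relabel the coordinates so that $\varphi_j$, and no other, is negative on $f_j$. Applying (5) to $f_j+MU_i$ now gives
$$\varphi_j(U_i)<\varphi_j(\sigma_j)/M\qquad(i\ne j).$$

Give the variable $L_j(z_i)$ the value $\varphi_j(\nu_i)$. Give every other variable $a$ on side $j$ the value $\varphi_j(\hat a)$. Then $\Lambda=\varphi(N)$.

For any tuple of forms with coefficients bounded by $c$, the value of $\ell_j$ differs from $\varphi_j(\sum_i\hat\ell_i)$ by at most
$$2c\sum_{i\ne j}\varphi_j(U_i)\le\varphi_j(\sigma_j).$$
Therefore $\varphi_j(\sum_i\hat\ell_i+\sigma)\ge\ell_j$. Together with (5), this proves the polygon constraints. A local constraint follows by taking all other forms to be zero and $\nu=0$.

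**Part 2.** For a variable $a$ on side $j$, let $\varphi_j(e_a^+)$ and $\varphi_j(e_a^-)$ be the positive and negative parts of its value. Let $\varphi_j(\sigma_j)=\eta>0$, and let all other entries be zero. Then $\varphi(\nu_i)=L(z_i)$.

We claim that, for small $\eta$, no listed $\lambda$ has a point $z\in\mathbb Z^2$ with $L(z)+\varphi(\lambda)\ge0$. For polygon constraints this is Lemma 1. For every other listed vector, at least $h-1$ of the offsets are $O(\eta)$. The corresponding forms positively span, so they leave $z=0$ as the only candidate. That point fails, because one offset is negative.

Choose a homomorphism $\zeta$ into $\mathbb Z^2$ with $\zeta(\nu_i)=z_i$. Then $b=\varphi-L\zeta$ vanishes on $N$, and $(L,b)$ is a fitting lattice model. Proposition 7, with $\Gamma$ equal to the whole reaction space, gives an emission model. ∎

### 5.2 Three Gadgets

Give each side a variable that is constrained to be positive, and measure all values on that side in units of this variable. We can then use constants in local constraints. We also use rational coefficients, which can be cleared, and upper bounds on sums of absolute values, which abbreviate finitely many inequalities. This subsection describes what the gadgets force in an *integer* solution.

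**Rank two.** Introduce variables $T_j>\sum_i|L_j(z_i)|$, where the sum includes every vector unknown of the final system. For each $l\notin\{1,3\}$, require that no $z\in\Lambda$ satisfy
$$L_l(z)\ge T_l\quad\text{and}\quad L_j(z)\ge-3T_j\ \ (j\ne l).\tag{6}$$

Suppose a nonzero vector in the real span of $\Lambda$ had $L_1=L_3=0$. Scale it so that all $|L_j|\le2T_j$ and some $L_l=2T_l$. Rounding its coefficients on the $z_i$ would give a solution of (6). So $\Lambda$ has rank at most two.

Add vectors $w_1,w_2$. For $j=1,3,4,5$, require the pair $(L_j(w_1),L_j(w_2))$ to differ by less than $1/100$ in each entry from
$$(1,0),\quad(0,1),\quad(1,-1),\quad(0,-1),\tag{7}$$
respectively. Now $\Lambda$ is a lattice of rank exactly two. On its plane,
$$L_4=aL_1-a'L_3,\qquad L_5=-cL_1-c'L_3,$$
where $a,a',c'$ are within $1/20$ of 1 and $|c|<1/20$. Put $\beta=ca'/(c'a)$.

**Scaling.** For forms $b,b'$ on side 3, the gadget $\mathrm{Scale}(b,b')$ introduces vectors $p,p'$ and requires each of
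$$|L_3(p)-b|,\quad|L_4(p)|,\quad|L_1(p-p')|,\quad|L_5(p')|,\quad|L_3(p')+b'|$$
to be less than 2. Then $L_1(p)$ is within 5 of $(a'/a)b$, and $L_1(p')$ is within 7 of it. So $L_3(p')$ is within 3 of $-\beta b$, and
$$|b'-\beta b|\le5.\tag{8}$$

**Exact multiples.** Let $g,z,z'$ be rational combinations of the vector unknowns. The gadget $\mathrm{Hole}(g;z,z')$ introduces variables
$$o_j>-L_j(g)+\tfrac12|L_j(z)|+\tfrac12|L_j(z')|$$
and the polygon constraint $(o_1,\ldots,o_h)$. It forces the set $g+[-\frac12,\frac12]z+[-\frac12,\frac12]z'$ to miss $\Lambda$.

For $z,v\in\Lambda$, the gadget $\mathrm{Mult}(z,v;g)$ consists of $\mathrm{Hole}(v/2;v/2,0)$ and $\mathrm{Hole}(g;v,z)$. The first excludes lattice points from the segment between $v/4$ and $3v/4$, so $v$ is primitive. The second makes $v$ and $z$ dependent, because every translate of a nondegenerate lattice parallelogram meets the lattice. Hence $z\in\mathbb Zv$.

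### 5.3 The Reduction

Let $\mathcal E$ be a system of equations of degree at most two in positive integers $t_1,\ldots,t_r$. We use further integers $B$ and $t_{ij}$ for $i\le j$, subject to
$$B>1000,\qquad 0<t_i<B,\qquad 0<t_{ij}<B.\tag{9}$$
Put $\kappa=3\cdot2^{r+2}$ and
$$P=\sum_it_iB^{3\cdot2^i},\qquad E=\sum_it_{ii}B^{3\cdot2^{i+1}}+\sum_{i<j}2t_{ij}B^{3(2^i+2^j)},$$
$$A=B^\kappa-P,\qquad A'=B^{2\kappa}-E .$$

We have $A'\equiv P^2-E \pmod A$, and both $P^2$ and $E$ lie between 0 and $A$. The exponents $2^i+2^j$, for $i\le j$, are distinct. Expanding $P^2$ in base $B^3$ produces no carries. Therefore
$$A\text{ divides }A'\iff E=P^2\iff t_{ij}=t_it_j\text{ for all }i\le j.\tag{10}$$

Our polygon system consists of the rank two gadget and the following constraints.

1. **Integers.** Introduce a vector $v$ with $u=L_3(v)>1000$. For each symbol $t$ among $B,t_i,t_{ij}$, introduce a vector $z_t$ with $\mathrm{Mult}(z_t,v;w_2/2)$. Then $L_3(z_t)=tu$ defines an integer $t$. A strict linear inequality among these integers becomes a local constraint when multiplied by $u$. Impose (9). Also impose $\mathcal E$ with each $t_it_j$ replaced by $t_{ij}$, writing an equation $\ell=0$ as $|\ell|<1$.

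2. **Precision.** Impose $\mathrm{Scale}(Bu,u)$. Introduce a chain $u_0=u,u_1,\ldots,u_{20\kappa}$ on side 3, with $\mathrm{Scale}(u_i,u_{i+1})$ for each $i$ and $u_{20\kappa}>11$.

3. **Evaluation.** Regard $A$ as a monic polynomial in $B$, with coefficients $1,c_1,c_2,\ldots$ in descending order. Put $b_0=u$, and introduce variables $b_{i+1}$ with $\mathrm{Scale}(b_{i+1}-c_{i+1}u,\ b_i)$. Call the last one $b_A$. Construct $b_{A'}$ in the same way.

4. **Divisibility.** Introduce vectors $v',z'$ with
$$|L_3(v')-b_A|<2,\qquad |L_3(z')-b_{A'}|<u/4,\qquad \mathrm{Mult}(z',v';v/2).$$

**Lemma 16** *If this system has an integer solution, then $\mathcal E$ has a positive integer solution.*

*Proof.* By (8), $|\beta B-1|\le5/u$. Hence
$$\frac1{2B}<\beta<\frac2B,\qquad \Bigl|\frac1\beta-B\Bigr|\le\frac{10B}u .$$
The chain gives $11<u_{20\kappa}\le\beta^{20\kappa}u+10$. So $u>(B/2)^{20\kappa}>B^{10\kappa}$.

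In either evaluation, let $H_0=1$ and $H_{i+1}=BH_i+c_{i+1}$ be the exact partial values. They satisfy $|H_i|\le B^{2\kappa+2}$. By (8), the errors $\varepsilon_i=|b_i-uH_i|$ satisfy $\varepsilon_0=0$ and
$$\varepsilon_{i+1}\le2B(\varepsilon_i+5)+10B|H_i|\le2B\varepsilon_i+B^{2\kappa+4}.$$
There are at most $2\kappa$ steps. So both $|b_A-uA|$ and $|b_{A'}-uA'|$ are at most $B^{7\kappa}$.

We have $z'=kv'$ for an integer $k$. Since $L_3(v')\ge u$ and $|L_3(z')|\le2uB^{2\kappa}$, we get $|k|\le2B^{2\kappa}$. Therefore
$$u\,|kA-A'|\le u/4+B^{7\kappa}+|k|(B^{7\kappa}+2)\le u/4+5B^{9\kappa}<u .$$
The integer $kA-A'$ must be zero. By (10), the $t_i$ solve $\mathcal E$. ∎

**Lemma 17** *If $\mathcal E$ has a positive integer solution, then the system has a planar solution.*

*Proof.* Put $t_{ij}=t_it_j$, choose $B$ to satisfy (9), and put $u=B^{20\kappa+1}$. On $\mathbb Z^2$, with coordinates $(x,y)$, define
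$$G=(uA+1)x-Ay,\qquad \xi=G/(uA+1),$$
$$L_1=\xi,\quad L_2=-\xi+\delta y,\quad L_3=y,\quad L_4=\xi-y,\quad L_5=-\xi/B-y .$$
Put $L_j=0$ for $j>5$, and set the unit on each side to 1. For the moment let $\delta=0$. Choose
$$w_1=(1,0),\quad w_2=(0,1),\quad v=(1,u),\quad v'=(A,uA+1),$$
$$z_t=tv,\qquad z'=(B^\kappa+P)v',\qquad u_i=u/B^i,\qquad b_i=uH_i .$$
Then (7) and the explicit inequalities in items 1–4 hold. In particular $L_3(z')-b_{A'}=B^\kappa+P<u/4$.

Every gadget $\mathrm{Scale}(b,b')$ has integer arguments with $b=Bb'$. Choose lattice points $p,p'$ with $y(p)=b$ and $y(p')=-b'$, and with both $\xi$-values within $1/2$ of $b$. They satisfy the gadget.

For the Hole gadgets, Lemma 1 shows that it suffices to check the polygons with each $o_j$ equal to its lower bound. The form $G$ is integer-valued on the lattice, and
$$G(v)=1,\qquad G(v')=0,\qquad G(w_2)=-A .$$
There are four cases.

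- For $\mathrm{Hole}(v/2;v/2,0)$, sides 1 and 2 give $1/4\le G\le3/4$, which is impossible.
- For $\mathrm{Hole}(v/2;v',z')$, they give $G=1/2$, which is impossible.
- For $\mathrm{Hole}(v'/2;v'/2,0)$, the polygon is the segment from $v'/4$ to $3v'/4$. It has no lattice point because $v'$ is primitive.
- For $\mathrm{Hole}(w_2/2;v,tv)$, sides 1 and 2 give $|G+A/2|\le B$. Sides 3 and 4 then give $|y|\le2Bu$. Every lattice point has the form $kv+k'w_2$, with $G=k-k'A$ and $y=ku+k'$. If $k'\ge1$, then $k\ge A/2-B$. If $k'\le0$, then $k\le-A/2+B$. In both cases $|y|\ge u(A/2-B)>2Bu$, a contradiction.

Next choose all $T_j$ large enough for their local constraints, with
$$T_2>3T_1,\qquad T_4>3T_2+3T_3,\qquad T_5>3T_1+3T_3 .$$
Then every region (6) is empty.

Finally, make $\delta$ a small positive number. By Lemma 1, all constraints remain true. Each of the triples of sides $\{3,4,5\}$, $\{1,2,4\}$ and $\{1,3,5\}$ now positively spans. No side belongs to all three triples, so any $h-1$ forms positively span. ∎

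By Proposition 15 and Lemmas 16 and 17, the system $\mathcal E$ is solvable if and only if the computed data fit an emission model with $h$ hidden particles. Apply this to the system that Theorem 4 provides for an undecidable set, together with the equation $t_1=a$. The variables of the polygon system do not depend on $a$, so $n$ and $R$ are fixed. This proves part 2 of Theorem 6.

## 6 Consequences

**Size of Quantum Numbers.** The threshold also governs how complicated a parsimonious model may have to be.

**Corollary 18** *For $h\le4$ there is a computable function of the data with the following property: if an emission model with $h$ hidden particles fits, then one fits whose quantum numbers are bounded by this function. For $h\ge5$ there is no such function.*

*Proof.* Any given model can be checked by integer programming. For $h\le4$, run Algorithm 1 and, if it accepts, enumerate models until one fits. Conversely, a model needs at most $n+h$ linearly independent laws. A computable bound would leave finitely many candidates and so decide $\mathrm{HIDDEN}(h)$. ∎

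**Numerical Semigroups.** A numerical semigroup is a submonoid $S\subset\mathbb N$ with finite complement. It is an **$h$-quotient** if there are positive integers $d,a_1,\ldots,a_h$ with
$$S=\{x\in\mathbb N:\ dx\in\mathbb Na_1+\cdots+\mathbb Na_h\}.$$

**Corollary 19** *Given generators of a numerical semigroup, it is decidable whether it is a 3-quotient, and whether it is a 4-quotient.*

*Proof.* We may assume $S\ne\mathbb N$. Let $R$ be its positive generators and $F=\mathbb N\setminus S$. A representation as an $h$-quotient is a fitting emission model with one law.

Conversely, let $(Q,C)$ fit. Choose a small closed ball of row vectors $\omega$ with $\omega C>0$. Since $F$ is nonempty, $Q\ne0$, so an observed reaction emits at least one particle. This gives $\omega Q>0$.

As $\omega$ ranges over the ball, only finitely many pairs $(f,k)\in F\times\mathbb N^h$ can satisfy $\omega(Qf-Ck)=0$. Each of them has $Qf-Ck\ne0$. Choose a rational $\omega$ outside the corresponding hyperplanes, and clear denominators. The single law $(\omega Q,\omega C)$ fits $(R,F)$, so it represents $S$ as an $h$-quotient. Now apply Theorem 6. ∎

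For these one-particle data, a fitting model allows only the sums of observed reactions. So Corollary 19 decides the emission version of Schulte's maximal strictness criterion in this case.

## 7 Conclusion and Future Work

For emission models with finite lists of observed and forbidden reactions, a program can always find the least number of hidden particles if that number is at most four. Otherwise it can correctly report that four do not suffice. No program can always decide whether five suffice.

We have not bounded the running time of Algorithm 1, and the complexity of $\mathrm{HIDDEN}(3)$ and $\mathrm{HIDDEN}(4)$ remains to be determined. Our undecidable instances use many detected particles, so they do not settle whether 5-quotients can be recognized. It would also be useful to locate the corresponding threshold under maximal strictness, where the set of reactions to be excluded is generally infinite.

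## Appendix: Proofs of Proposition 7 and Lemma 11

**Proof of Proposition 7.** Suppose that a lattice model fits. Add to every $b_j$ a small multiple of a form that is positive on $R$. The witnesses for $R$ now satisfy strict inequalities. By Lemma 1, this pair and all nearby pairs fit. So the fitting pairs include a nonempty open cone $\mathcal O$.

($\Rightarrow$) Let $(Q,C)$ fit. Let $L$ map $\mathbb Z^d$ isomorphically onto the integer kernel of $C$. The condition on $C$ says that $L$ positively spans, and it implies $d<h$.

Put $\Gamma=\{r:Qr\in C\mathbb Z^h\}$. Since $R\subset\Gamma$ spans, $\mathbb Z^n/\Gamma$ is finite. It embeds in $C\mathbb Q^h/C\mathbb Z^h\cong(\mathbb Q/\mathbb Z)^{h-d}$, which gives condition 1. Choose $b:\Gamma\to\mathbb Z^h$ with $Cb=Q$. A vector in $\Gamma$ is allowed exactly when it has a witness, which gives condition 2.

($\Leftarrow$) Let $D$ be the index of $\Gamma$, and extend offsets linearly to $\mathbb Z^n$. Let $L^0$ be the inclusion of $\mathbb Z^d$ as the first $d$ coordinates of $\mathbb Z^h$. By condition 1 there is a homomorphism $b^0:\mathbb Z^n\to\mathbb Q^h$, zero in the first $d$ coordinates, with $(b^0)^{-1}(\mathbb Z^h)=\Gamma$.

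Choose integer matrices $(L^1,b^1)\in\mathcal O$ such that $sL^0+tL^1$ has rank $d$ for all complex $(s,t)\ne(0,0)$. This is possible because the rank requirement is Zariski open in $L^1$, and the map $e_i\mapsto e_{i+1}$ satisfies it.

The $d\times d$ minors of $L^0+tL^1$ are polynomials in $t$ with no common root. So they generate an ideal of $\mathbb Z[t]$ that contains a positive integer $D'$. One of the minors equals 1 at $t=0$. Take a large multiple $t$ of $DD'$, and put
$$(L,b)=(L^0,b^0)+t(L^1,b^1)\in\mathcal O .$$
The minors of $L$ are coprime, so $L(\mathbb Q^d)\cap\mathbb Z^h=L(\mathbb Z^d)$.

Choose $C$ with kernel $L(\mathbb Q^d)$, put $Q=Cb$, and clear denominators in both matrices together. Since $L$ positively spans, this is an emission model. It allows $r$ exactly when $b(r)\in\mathbb N^h+L(\mathbb Q^d)$.

In that case the integer vector $Db(r)$ lies in $D\mathbb Z^h+L(\mathbb Z^d)$. Reducing modulo $D$ shows that the last $h-d$ coordinates of $b^0(r)$ are integers, so $r\in\Gamma$. For $r\in\Gamma$ the vector $b(r)$ is integral, so $r$ is allowed exactly when it has a witness. Hence the model fits $(R,F)$. ∎

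**Proof of Lemma 11.** In $(\mathbb R,+,<,\mathbb Z,\alpha\mathbb Z)$, represent $n\in\mathbb N$ by $n\alpha$. Addition, order, and comparison of the fractional parts $\{n\alpha\}$ are definable. Call $q\ge1$ a *record* if $\{q\alpha\}<\{n\alpha\}$ for all $0<n<q$. This property is also definable.

Let $q$ be a record and $p=\lfloor q\alpha\rfloor$. Then $p$ and $q$ are coprime, since dividing both by a common factor would give a smaller fractional part. No fraction $m/n$ with $1\le n\le q$ lies in $(p/q,\alpha]$, since it would give
$$\{n\alpha\}\le n\alpha-m<n(\alpha-p/q)\le\{q\alpha\}.$$
Thus $\lfloor n\alpha\rfloor=\lfloor np/q\rfloor$ for $0\le n\le q$.

For any real $\beta$ and $n\ge n'$, the inequality $\{n\beta\}\ge\{n'\beta\}$ is equivalent to
$$\lfloor n\beta\rfloor=\lfloor n'\beta\rfloor+\lfloor(n-n')\beta\rfloor .$$
So the numbers $\{n\alpha\}$, for $0\le n<q$, are ordered like the residues $np\bmod q$. Conversely, every coprime pair $0\le p<q$ arises from a record, by taking $\alpha$ slightly larger than $p/q$.

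We have thus defined, uniformly in $\alpha$ and the record $q$, the group $\mathbb Z/q$ with two orders. One orders the elements by $np\bmod q$, and the other by $n$.

Every real number is uniquely $qk+j+\gamma$ with $k\in\mathbb Z$, $j\in\{0,\ldots,q-1\}$ and $0\le\gamma<1$. The order on these triples is lexicographic. Addition with carries is definable from addition modulo $q$ and the order on $j$, because a sum wraps around exactly when it is smaller than a summand.

Use the two orders on $\mathbb Z/q$ in turn for the middle component. This gives two copies of $(\mathbb R,+,<,\mathbb Z)$. Integers $X$ and $Y$ in these copies satisfy $X\equiv pY\bmod q$ exactly when their middle components are the same group element.

A sentence therefore holds in some $\mathcal M_{p,q}$ if and only if its translation holds for some $\alpha$ and some record $q$. Theorem 3 decides this. ∎
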